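# Multi-user Diversity Loss of Longest-Queue Feedback in MIMO Downlinks with Time-Correlated Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-user MIMO base station can reduce feedback by requesting channel reports only from the users with the longest queues. This paper asks how much multi-user diversity the rule retains when the fading has a coherence time of $\tau$ slots. We consider $M$ transmit antennas and $K$ independent, statistically identical users with Rayleigh fading and Poisson traffic. The feedback list is recomputed in every slot, with a fixed order for breaking ties. Under block fading, random beamforming and max-weight scheduling, we show that the throughput of a list of $S=o(K)$ users scales as $M\log\log(S/\tau)$ when $S/\tau\to\infty$, and is bounded when $S=O(\tau)$. A random list attains $M\log\log S$. At any fixed load above a constant, the least average feedback of a stable longest-queue policy, even with an adaptive list size, is $\Theta(\min\{\tau,K/\log\log K\})$ for large $K$. Constant feedback suffices if the same rule is applied only once per fading block. The converse bounds also hold under Gauss–Markov fading. Finally, for one transmit antenna, block fading with $\tau\gg K\log K$ and $S/K\to\alpha\in(0,1)$, we identify the limiting stability threshold as a trimmed harmonic mean of the rate.

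## I. Introduction

Multi-user diversity is a main source of throughput in a MIMO downlink. With $M$ random beams and reports from $S$ users, a base station (BS) obtains a sum rate that scales as $M\log\log S$ [1]. Reports are costly, so a BS with many users has to decide whom to ask. When the traffic is bursty, it is natural to base this decision on the queues.

Chen and Lau [2] proposed a two-stage scheme of this kind. Stage I selects a feedback list every $T$ slots, and Stage II runs max-weight scheduling within the list. Their drift optimization leads to a list consisting of the longest queues, whose size is set by their feedback filtering control algorithm (FFCA). Gopalan, Caramanis and Shakkottai [3], [4] obtained throughput and overflow optimality results for related sampling rules. Such arguments evaluate a list as though the current channels were independent of the backlog, which is correct for memoryless fading. The channel model of [2] also allows correlated fading, but its throughput theorem is stated only for the memoryless case.

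Channel memory has been studied from other directions. The policies in [5], [6] exploit it through ACK/NACK feedback, and those in [7] adapt channel acquisition to the coherence times. It is also known that a bad link can hold back other users, through head-of-line blocking [8] or because equal service produces a harmonic mean of the rates [9]. In [10], a channel-blind scheduler performs arbitrarily badly when the arrivals are correlated with the channel. These losses arise without opportunistic selection, and one might expect a scheduler with $S$ current reports to avoid them. To our knowledge, the throughput of a longest-queue feedback list under correlated fading has not been determined. There are two difficulties.

- **Selection bias:** A user with a good channel is served and leaves the list, while a user in a fade stays. The listed channels therefore depend on the history of $K$ coupled queues.
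- **Adaptive control:** The BS may vary the list size, or postpone service so that a large backlog can later be cleared at a high rate. A converse must cover such strategies uniformly in $K$ and $\tau$.

In this paper, we treat symmetric Poisson traffic and a fixed tie-breaking order. For block fading and $T=1$, we show that a list of $S=o(K)$ users with $S/\tau\to\infty$ has, to first order, the throughput of $S/\tau$ independent users. We then determine the order of the feedback that any longest-queue policy, including the FFCA, must spend at loads above a constant. The converse allows any causal Stage II rule and also covers Gauss–Markov fading. For lists of size proportional to $K$ in very slow block fading, we find the limiting threshold when $M=1$, and bound it for single-antenna users when $M\ge2$.

Section II gives the model and a benchmark. Section III derives the throughput and feedback laws, and Section IV treats long lists. Section V concludes. The longer proofs are in the appendices.

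## II. System Model

Logarithms are natural, $|x|$ is the $\ell_1$ norm of a vector or the size of a set, and $\|\cdot\|$ is the Frobenius norm. We use the increasing concave function
$$\ell(x)=\log(1+\log(1+x)).$$

### A. Channel Model

The BS has $M$ antennas and each of the $K$ users has $N$ antennas. The power per stream is $P$ and the packet length is $L$. The parameters $M,N,P,L$ are fixed. Block $b$ consists of slots $b\tau,\dots,(b+1)\tau-1$.

**Assumption 1 (Fading).** The matrices $H_k(t)\in\mathbb C^{N\times M}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and different users fade independently. One of the following holds.

- *Block fading:* $H_k(t)$ is constant within a block and independent across blocks.
- *Gauss–Markov fading:* $H_k(t)=\rho H_k(t-1)+\sqrt{1-\rho^2}\,W_k(t)$ for $t\in\mathbb Z$, where $\rho=e^{-1/\tau}$ and the innovations have i.i.d. $\mathcal{CN}(0,1)$ entries.

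Under *random beamforming*, the BS uses $M$ isotropic orthonormal beams, redrawn independently either in every slot or in every block. Given the beams, the SINR of a fixed beam at a fixed antenna satisfies [1]
$$\Pr(\mathrm{SINR}>x)=e^{-x/P}(1+x)^{1-M}.\tag{1}$$
As in [2], each antenna of a listed user reports its best beam. Let $\gamma_k^i$ be the largest SINR that user $k$ would report for beam $i$, or zero if there is none. The corresponding rate is $R_k^i=L^{-1}\log(1+\gamma_k^i)$ packets per slot.

### B. Traffic and Queue Model

**Assumption 2 (Arrivals).** The packet arrivals $A_k(t)$ are Poisson with mean $\lambda/K$. They are independent across users and slots, and independent of the channels.

The queues start empty. If user $k$ is offered rate $D_k(t)$, then
$$Q_k(t+1)=[Q_k(t)-D_k(t)]^++A_k(t).$$
When one block is under discussion, $Q$ and $Q'$ denote the queue vectors at its start and end. The vectors $A$ and $U$ contain the arrivals and the amounts actually removed during the block, so $Q'=Q+A-U$.

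### C. Two-Stage Scheduling with Longest-Queue Feedback

Users are *ranked* by decreasing queue length, with ties broken by user index.

**Definition 1 (Longest-queue policy).** Let $T$ divide $\tau$, and divide time into frames of $T$ slots. A *longest-queue policy* is a causal, possibly randomized, policy of the following form.

- *Stage I:* At the start of each frame, it chooses a list size and lists that many users of highest rank. The list in slot $t$ is $\mathcal F(t)$, of size $S(t)\in\{0,\dots,K\}$.
- *Stage II:* In each slot, it sends at most $M$ streams, all to listed users. A stream to user $k$ has rate at most $L^{-1}\log(1+P\|H_k(t)\|^2)$.

The class includes the FFCA with this tie-breaking order, for every value of its tradeoff parameter. It also allows other linear precoders, such as zero-forcing.

The *max-weight* Stage II of [2] uses random beamforming and gives beam $i$ to a listed user maximizing $Q_k(t)R_k^i(t)$. We write $\mathrm{LQ}(S)$ for the policy with $T=1$, $S(t)\equiv S$ and this Stage II.

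### D. Stability, Feedback Cost and a Benchmark

**Definition 2 (Stability and feedback cost).** A policy is *stable* if $\limsup_n\frac1n\sum_{t<n}\mathbb E|Q(t)|<\infty$. Its *average feedback* is $\bar S=\limsup_n\frac1n\sum_{t<n}\mathbb ES(t)$.

Let $C(S)=M\,\mathbb E\max_{k\le S}R_k^1$. The following benchmark combines the scaling law of [1] with the standard quadratic drift argument [11].

**Lemma 1 (Benchmark).** We have $C(S)\sim(M/L)\ell(S)$ as $S\to\infty$. Under block fading and the max-weight Stage II, the following lists are stable:

1. a uniformly random set of $S$ users in each slot, if $\lambda<C(S)$;
2. the $S$ longest queues with $T=\tau$, if $\lambda<C(S)$;
3. all users with probability $\nu$ and nobody otherwise, independently in each slot, if $\lambda<\nu C(K)$.

*Proof:* See Appendix A. ∎

## III. Throughput and Feedback Cost for an Arbitrary Coherence Time

### A. A Property of the Feedback List

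The loss of diversity comes from the slow turnover of the list. Fix a block $b$. For $i\ge0$, set $n_{k,i}=0$ if user $k$ has an arrival in blocks $b-i,\dots,b$. Otherwise, let $n_{k,i}$ be its rank at the start of block $b-i$. Before time zero the queues are empty and there are no arrivals.

**Lemma 2 (Slow turnover).** Under a longest-queue policy, if $t$ is in block $b$ and $k\in\mathcal F(t)$, then
$$n_{k,i}\le S(t)+M(i+1)\tau\qquad\text{for all }i\ge0.$$

*Proof:* Suppose that $k$ has no arrival in these blocks. A user ranked ahead of $k$ at the start of block $b-i$ stays ahead unless it is served. At most $M(i+1)\tau$ users are served in these blocks. ∎

Thus a list of size $S$ meets at most $S+(M+\lambda)\tau$ distinct users per block on average, although it collects $S\tau$ reports.

### B. Upper Bound on the Throughput

**Theorem 1 (Converse for longest-queue policies).** For each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$, depending only on $\varepsilon,M,N,P,L$, with the following property. Under either fading model, every stable longest-queue policy satisfies
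$$(1-\varepsilon)\lambda\le\frac ML\,\ell\Big(T+\frac{T\bar S}{\tau}\Big)+c_\varepsilon+c_\varepsilon\frac{\bar S\,\ell(K)}{K}.\tag{2}$$
The last term can be omitted if $S(t)\le\varepsilon K/6$ in all slots.

*Proof:* See Appendix B. ∎

By Lemma 2, few listed users have exceptionally good channels. The main step of the proof shows that the BS gains little by serving these few users for a long time.

### C. A Matching Lower Bound

**Theorem 2 (Achievability).** For each $\varepsilon\in(0,1)$ there is a constant $d_\varepsilon$, depending only on $\varepsilon,M,N,P,L$, such that $\mathrm{LQ}(S)$ is stable under block fading whenever
$$S/\tau\ge d_\varepsilon\quad\text{and}\quad\lambda\le(1-\varepsilon)\frac ML\,\ell(S/\tau).$$

*Proof:* See Appendix C. ∎

Let $\lambda^*$ be the supremum of the loads at which $\mathrm{LQ}(S)$ is stable. Theorems 1 and 2 give the following result.

**Corollary 1 (Throughput law).** Consider block fading with $S/K\to0$. If $S/\tau$ stays bounded, then so does $\lambda^*$. If $S/\tau\to\infty$, then
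$$\lambda^*\sim\frac ML\log\log\frac S\tau .$$

### D. Minimum Average Feedback

**Corollary 2 (Feedback law).** There is a constant $\lambda_0=\lambda_0(M,N,P,L)$ such that the following statements hold for $T=1$ and each fixed $\lambda>\lambda_0$.

1. Under either fading model, every stable longest-queue policy has $\bar S>\min\{\tau,K/\ell(K)\}$.
2. Under block fading, for all sufficiently large $K$ and all $\tau$, some stable longest-queue policy has $\bar S\le c\min\{\tau,K/\ell(K)\}$, where $c$ does not depend on $K$ or $\tau$.

*Proof:* If $\bar S\le\min\{\tau,K/\ell(K)\}$, then (2) with $\varepsilon=1/2$ gives $\lambda\le\lambda_0:=2(M/L)\ell(2)+4c_{1/2}$.

For the second statement, suppose first that $\tau\le K/\ell(K)$. Apply Theorem 2 with $S=d\tau$, where $d$ is a large enough integer depending on $\lambda$. This size is at most $K$ for large $K$. If $\tau>K/\ell(K)$, use the third policy of Lemma 1 with $\nu=2\lambda/C(K)$. ∎

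**Remark 1 (Effect of the update period).** For memoryless fading, the overflow bounds in [2] deteriorate as $T$ grows. Under block fading, throughput can move in the opposite direction. Take $S=\tau\to\infty$ with $S/K\to0$. The $S$ longest queues support a bounded load when $T=1$, and an unbounded load when $T=\tau$. Likewise, at a fixed load, $T=\tau$ reduces the cost in Corollary 2 to a constant. The older queue information is better because it is independent of the current fades.

## IV. Stability Threshold for Long Lists in Slow Fading

We now let the list contain a fixed fraction of the users. Consider block fading with beams redrawn once per block, and assume $\min\{M,N\}=1$. Within a block, user $k$ then reports a single beam $i_k$ and a single rate $R_k$.

The pairs $(i_k,R_k)$ are i.i.d. By symmetry, $i_k$ is uniform and independent of $R_k$. The generic rate $R$ has a continuous, strictly increasing distribution function on $(0,\infty)$ and an exponentially bounded tail. Let $r_\alpha$ be its $\alpha$-quantile, and define the *trimmed harmonic mean*
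$$h(\alpha)=\frac1{\mathbb E[\,1/R\mid R>r_\alpha\,]},\qquad0<\alpha<1 .$$
This function is continuous and increasing.

**Theorem 3 (Threshold for long lists).** In this setting, fix $\lambda>0$ and $\alpha\in(0,1)$, and put $\alpha'=1-M(1-\alpha)$. Let $K\to\infty$ with $S/K\to\alpha$ and $\tau/(K\log K)\to\infty$. For all sufficiently large $K$:

(a) If $\lambda>Mh(\alpha)$, then $\mathrm{LQ}(S)$ is unstable. In fact, $\liminf_b\frac1b\,\mathbb E\min_kQ_k(b\tau)>0$.

(b) If $\alpha'>0$ and $\lambda<Mh(\alpha')$, then $\mathrm{LQ}(S)$ is stable.

In particular, for $M=1$ the limiting stability threshold is exactly $h(\alpha)$.

*Proof:* See Appendix D. ∎

**Remark 2 (Interpretation).** For $M=1$, the weakest fraction $\alpha$ of the users fills almost the whole list. The other users pass through the remaining places. The amounts they receive are essentially unrelated to their rates, which produces the harmonic mean. A longer list therefore helps by keeping more weak users away from the transmitter.

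**Remark 3 (Almost complete feedback).** The tail of the reported SINR is within a factor $MN$ of (1), and $r_\alpha\le h(\alpha)\le\mathbb E[R\mid R>r_\alpha]$. Hence, as $\alpha\to1$, both bounds in Theorem 3 equal
$$\frac ML\log\Big(P\log\frac1{1-\alpha}\Big)+o(1).$$
The effective number of users is then $K/(K-S)$.

## V. Conclusions

For symmetric Poisson traffic and block fading, recomputing a longest-queue list of size $S=o(K)$ in every slot replaces $S$ by $S/\tau$ in the multi-user diversity law. Adapting the list size does not remove the loss. Above a constant load, the feedback must have order $\min\{\tau,K/\log\log K\}$. Freezing the list for one fading block restores the usual diversity gain.

Two questions remain open. We have not proved achievability under Gauss–Markov fading, and the two bounds of Theorem 3 differ when $M\ge2$.

## Appendix A: Proof of Lemma 1

Let $w_i(t)=\max_{k\in\mathcal F(t)}Q_k(t)R_k^i(t)$, taken as zero for an empty list. Squaring the queue recursion and summing over a block gives
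$$\frac12\,\mathbb E\Big[\sum_k(Q_k'^2-Q_k^2)\,\Big|\,Q\Big]\le\lambda\tau\frac{|Q|}K-\sum_{t,i}\mathbb E[w_i(t)\mid Q]+O(1),$$
where $O(1)$ is uniform in $Q$. By telescoping, the policy is stable if, for some $\mu>\lambda$ and all $t,i$,
$$\mathbb E[w_i(t)\mid Q]\ge\frac\mu M\,\frac{|Q|}K-O(1).\tag{3}$$

Let $J$ be the listed user with the largest $R_k^i(t)$, with ties broken uniformly at random. Then $w_i(t)\ge(Q_J-|U|)R_J^i(t)$. For all three policies, the list is independent of the current rates. Given a nonempty list, $J$ is therefore uniform on it and independent of the maximal rate. This gives (3) with $\mu=C(S)$, $C(S)$ and $\nu C(K)$, respectively.

For the asymptotics we record two estimates, which are also used later. For large $d$, put $\gamma_d=\log d/(2M+2/P)\ge1$. Call a user *$d$-strong* on beam $i$ if the SINR of that beam at its first antenna exceeds $\gamma_d$. An SINR above one belongs to the best beam of the antenna, so it is reported. By (1),
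$$\Pr(d\text{-strong})\ge d^{-1/2},\qquad R_k^i\ge L^{-1}\log(1+\gamma_d)\sim\ell(d)/L\ \text{ for a }d\text{-strong user}.\tag{4}$$

Next, $\Pr(\|H_k\|^2>u)\le2^{MN}e^{-u/2}$. With $x_K=L^{-1}\log(1+2P\log K)$, the sum rate in any slot is at most
$$Mx_K+\Gamma(t),\qquad\Gamma(t)=\frac{MP}L\sum_k\big(\|H_k(t)\|^2-2\log K\big)^+,\tag{5}$$
and $\mathbb E\Gamma(t)\le2^{MN+1}MP/L$. Taking $d=S$ in (4) and $K=S$ in (5) gives $C(S)\sim(M/L)\ell(S)$. ∎

## Appendix B: Proof of Theorem 1

Set $\eta=\varepsilon/6$. Constants denoted by $c$ depend only on $\varepsilon,M,N,P,L$.

### 1) Decomposition of the fading

Let $c_0=\max\{4e^2,2^{MN+1}\}$. We construct independent variables $\xi_{k,b}$ such that, for $t$ in block $b$,
$$\|H_k(t)\|^2\le c_0\sum_{i\ge0}2^{-i}\xi_{k,b-i},\qquad\Pr(\xi_{k,b}>u)\le c_0e^{-u}.\tag{6}$$
Under block fading, take $\xi_{k,b}=\|H_k(b\tau)\|^2/2$. Under Gauss–Markov fading, let
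$$\zeta_{k,b}=\max_{0\le s<\tau}\Big\|\sqrt{1-\rho^2}\sum_{v=0}^s\rho^{-v}W_k(b\tau+v)\Big\|,\qquad\xi_{k,b}=\frac{\zeta_{k,b}^2}{2e^2}.$$
The full sum has variance $\rho^2(e^2-1)\le e^2$ per entry, so Lévy's maximal inequality gives the tail bound. Unrolling the recursion gives $\|H_k(t)\|\le\sum_ie^{-i}\zeta_{k,b-i}$. The Cauchy–Schwarz inequality then gives the first bound in (6).

In both models, causality implies that $\xi_{k,b-i}$ is independent of $n_{k,i}$.

### 2) Exceptional users

Fix a block $b$. For a constant $g>0$ chosen below, define
$$e_k=\sum_{i\ge0}\Big(\xi_{k,b-i}-g-i-\log T-2\log(1+n_{k,i}/\tau)\Big)^+,\qquad I=\{k:e_k>0\}.$$
If $k\in\mathcal F(t)$, Lemma 2 gives $1+n_{k,i}/\tau\le(1+M(i+1))(1+S(t)/\tau)$. By (6),
$$\|H_k(t)\|^2\le c\big(1+\log(T+TS(t)/\tau)\big)+c_0e_k .$$
Consequently, a stream to user $k$ in slot $t$ has rate at most
$$x(t)+c_1e_k,\qquad x(t)=L^{-1}\ell\big(T+TS(t)/\tau\big)+c,\tag{7}$$
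where $c_1=Pc_0/L$ does not depend on $g$.

The nonzero values of $n_{k,i}$ are distinct, and the number of zero values is at most the number of arrivals in $i+1$ blocks. Hence
$$\mathbb E\sum_k(1+n_{k,i}/\tau)^{-2}\le\tau+(i+1)\lambda\tau .$$
Both $\Pr(\xi>u)$ and $\mathbb E(\xi-u)^+$ are at most $c_0e^{-u}$. With $p=3c_0e^{-g}$, summing over $i$ gives
$$\mathbb E|I|\le p(1+\lambda)\tau,\qquad T\,\mathbb E\sum_ke_k\le p(1+\lambda)\tau.\tag{8}$$

Moreover, $I$ is contained in $I^+=\{k:\xi_{k,b-i}>g+i\text{ for some }i\}$. Each user belongs to $I^+$ with probability at most $p$, independently of the other users and of the arrivals. Choose $g$ so that
$$p\,(3/\eta+Mc_1)\le\eta.\tag{9}$$
Then $p\le\eta/2$, and Hoeffding's inequality gives $\Pr(|I^+|>\eta K)\le e^{-\eta^2K/2}$.

### 3) A concave potential

Let $\omega=(1+\lambda\tau/K)/\eta$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(u)=\min\{u^+/\omega,1\}$, and put
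$$\Psi(Q)=\max_{y\in\mathbb R}\Big\{(1-4\eta)Ky-\sum_k\varphi(y-Q_k)\Big\}.$$
This is a smoothed sum of the $(1-4\eta)K$ shortest queues, written in the variational form used for conditional value-at-risk [12]. It is 1-Lipschitz in the $\ell_1$ norm, and every maximizer satisfies
$$\sum_k\varphi'(y-Q_k)=(1-4\eta)K.\tag{10}$$

Use a maximizer for $Q$ as a candidate for $Q+A$. Since $\varphi'$ is $1/\omega$-Lipschitz,
$$\Psi(Q+A)-\Psi(Q)\ge\sum_k\varphi'(y-Q_k)A_k-\frac1{2\omega}\sum_kA_k^2 .$$
By (10) and the choice of $\omega$,
$$\mathbb E[\Psi(Q+A)-\Psi(Q)]\ge(1-5\eta)\lambda\tau.\tag{11}$$

### 4) The effect of service

Call a frame and its slots *small* if the list size is at most $\eta K$, and *large* otherwise. Suppose that $|I^+|\le\eta K$. Let $I_0$ be the set of users in $I$ that are served in some small frame of the block.

Define $Y_k=Q_k+A_k$ for $k\in I_0$ and $Y_k=Q_k'$ otherwise, and let $y$ be a maximizer for $Y$. Compare $Q+A$ with $Y$ by the Lipschitz property, and then use $y$ as a candidate for $Q'$. This gives
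$$\Psi(Q+A)-\Psi(Q')\le\sum_{k\notin I_0}U_k+\sum_{k\in I_0}(y-Q_k')^+.\tag{12}$$

For $k\in I_0$, let $t_k$ be the start of the last small frame in which $k$ is served. Put $a=|A|/(\eta K)$. At most $\eta K$ users have more than $a$ arrivals. Thus at least $(1-3\eta)K$ users $k'$ lie outside $\mathcal F(t_k)\cup I$ and have $A_{k'}\le a$. Each of them satisfies
$$Y_{k'}\le Q_{k'}(t_k)+a\le Q_k(t_k)+a.$$
If $y\ge Q_k(t_k)+a+\omega$, these users alone would violate (10) for $Y$. Therefore $(y-Q_k')^+$ is at most $a+\omega$ plus the service that $k$ receives from $t_k$ to the end of the block.

That service takes place in one small frame and in large frames. Substituting (7) into (12), we obtain
$$\Psi(Q+A)-\Psi(Q')\le M\sum_tx(t)+(a+\omega)|I|+Mc_1T\sum_ke_k+(\text{service in large slots}).\tag{13}$$

By (8) and the independence of $I^+$ and $A$,
$$\mathbb E[(a+\omega)|I|]\le\big(p(1+\lambda)+2p\lambda\big)\tau/\eta.$$
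By (8) and (9), the two middle terms of (13) have total mean at most $\eta(1+\lambda)\tau$.

We bound the service in large slots by (5). On the event $|I^+|>\eta K$, we use $\Psi(Q+A)-\Psi(Q')\le|U|$ and apply (5) to every slot. Since $x_Ke^{-\eta^2K/2}\le c$ and $x_K\le c\,\ell(K)$, combining these bounds with (11) gives
$$\mathbb E[\Psi(Q')-\Psi(Q)]\ge(1-\varepsilon)\lambda\tau-\sum_t\Big\{\frac ML\mathbb E\,\ell\Big(T+\frac{TS(t)}\tau\Big)+c+c\,\ell(K)\Pr(S(t)>\eta K)\Big\}.$$

### 5) Averaging

We have $\Psi(Q)\le\Psi(0)+|Q|$, and stability implies $\liminf_b\mathbb E|Q(b\tau)|<\infty$. Sum the last inequality over the first $b$ blocks and divide by $b\tau$, along a subsequence on which $\mathbb E|Q(b\tau)|$ is bounded. Jensen's inequality and $\Pr(S(t)>\eta K)\le\mathbb ES(t)/(\eta K)$ give (2). If no slot is large, the last term vanishes. ∎

## Appendix C: Proof of Theorem 2

Put $d=S/\tau$. Fix a block, a slot $t$ in it and a beam $i$, and let $\mathcal F_0$ be the list at the start of the block. Given $Q$, the number $n$ of users in $\mathcal F_0$ that are $d$-strong on beam $i$ in slot $t$ is binomial. By (4), its mean is at least $\tau\sqrt d$.

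Let $\mathcal E=\{n>M\tau+|A|\}$. Comparing both sides with $\tau\sqrt d/2$, Chebyshev's and Markov's inequalities give
$$\Pr(\mathcal E\mid Q)\ge1-\frac{4+2(M+\lambda)}{\sqrt d}.$$
Since $\lambda\le(M/L)\ell(d)$, this tends to one as $d\to\infty$, uniformly in $K$ and $\tau$.

Changing one queue replaces at most one member of the list. Hence at most $M\tau+|A|$ members of $\mathcal F_0$ are missing from $\mathcal F(t)$, and on $\mathcal E$ some strong user is listed. The highest-ranked strong user is then listed as well. Therefore, on $\mathcal E$,
$$w_i(t)\ge L^{-1}\log(1+\gamma_d)\Big(\frac1n\sum_{k\in\mathcal F_0,\ k\text{ strong}}Q_k-|U|\Big).$$

Given $Q$, $n$ and $A$, the strong users in $\mathcal F_0$ form a uniformly random $n$-subset. Their average initial queue has conditional mean $\frac1S\sum_{k\in\mathcal F_0}Q_k\ge|Q|/K$. Thus (3) holds with $\mu=(1-o(1))(M/L)\ell(d)$, which exceeds $\lambda$ for large $d$. ∎

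## Appendix D: Proof of Theorem 3

### 1) Preliminaries

Consider one block, and relabel the users so that $Q_1\ge\dots\ge Q_K$. The pairs $(i_k,R_k)$ and the arrivals remain i.i.d. Put $f=Q-U$ and $j=\lceil K^{1/4}\rceil$. Let $\hat A_k(t)$ count the arrivals to $k$ in the block before time $t$, up to and including the end of the block. Define
$$\delta=\max_{k,k',t}|\hat A_k(t)-\hat A_{k'}(t)|+\max_kR_k .$$

If $t$ is the last slot of the block in which $k$ receives positive service, then
$$Q_{k'}(t)\le Q_k(t)\ \Longrightarrow\ f_{k'}\le f_k+\delta.\tag{14}$$
Indeed, $f_{k'}\le Q_{k'}(t)-\hat A_{k'}(t)$ and $f_k\ge Q_k(t)-\hat A_k(t)-R_k$.

Each part of the proof uses a small constant $\varepsilon>0$ and finitely many fixed bounded functions $\psi$ of the beam and the rate. Write $\psi_k=\psi(i_k,R_k)$. Let $\mathcal G$ be the event that $\delta\le\varepsilon\tau/K$ and that, for each of these functions,
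$$\Big|\frac1n\sum_{k\le n}\psi_k-\mathbb E\psi\Big|\le\varepsilon\qquad(j\le n\le K).$$
By Doob's exponential inequality for the Poisson sums and the tail of $R$, the first condition fails with probability $O(Ke^{-c\tau/K})$ for some $c>0$. By Hoeffding's inequality, the second fails with probability $O(e^{-cj})$. Hence $\Pr(\mathcal G^c)=O(K^{-4})$.

If $z_1\ge\dots\ge z_K\ge0$, summation by parts shows that on $\mathcal G$,
$$\Big|\sum_kz_k\psi_k-|z|\,\mathbb E\psi\Big|\le\varepsilon|z|+2j\,(z_1-z_j)\sup|\psi|.\tag{15}$$

### 2) Proof of part (a)

Choose $\beta\in(\alpha,1)$ with $\lambda>Mh(\beta)$. Put
$$r=r_\beta,\quad\kappa=\mathbb E[R^{-1}1_{\{R>r\}}],\quad\sigma=\mathbb E(1-r/R)^+=1-\beta-r\kappa,\quad Z^*=M\tau/\kappa .$$
Then
$$rM\tau+\sigma Z^*=(1-\beta)Z^*=Mh(\beta)\tau.\tag{16}$$
The functions $\psi$ are $(1-r/R)^+$, $1_{\{R\le r\}}$, and $R^{-1}1_{\{R>r,\text{ beam }i\}}$ for each $i$. Implied constants below do not depend on $\varepsilon$, $K$ or $Q$.

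Let $u=\tau/\sqrt K$. For $x\in\mathbb R^K$, define
$$G(x)=\sum_k\min\{x_k-\min x,\,u\},\qquad\Phi(x)=K\min x+\min\{G(x),\beta Z^*\}.$$
The function $\Phi$ is nondecreasing, since it is the minimum of $\sum_k\min\{x_k,\min x+u\}$ and $K\min x+\beta Z^*$. Adding $s$ to every coordinate adds $Ks$ to $\Phi$. We claim that on $\mathcal G$, for large $K$,
$$\Phi(Q)-\Phi(f)\le Mh(\beta)\tau+O(\varepsilon\tau).\tag{17}$$

Write $m=\min Q$, $m'=\min f$ and $\Delta=m-m'\ge0$. Set
$$z_k=\min\{Q_k,m+u\}-m',\qquad V_k=\big(\min\{Q_k,m+u\}-f_k\big)^+\le\min\{U_k,z_k\},$$
and $Z=|z|=G(Q)+K\Delta$. We have $f_k-m'\ge z_k-V_k$ and $(z_k-u)^+\le\Delta z_k/u$. Therefore
$$G(f)\ge Z-|V|-\Delta Z/u.\tag{18}$$
Each beam has $\tau$ slots, so $\sum_kV_k/R_k\le M\tau$. Since $j(z_1-z_j)\le ju=o(\tau)$, (15) gives
$$|V|\le rM\tau+\sum_kz_k(1-r/R_k)^+\le rM\tau+(\sigma+\varepsilon)Z+\varepsilon\tau.\tag{19}$$

We next bound $Z$ when $\Delta>\delta$. A user attaining $m'$ is then served. By (14), the $K-S$ users that are unlisted at its last service have $f_k\le m'+\delta<m$, so they are served too. On $\mathcal G$, more than $S$ users have rate at most $r$. Hence one of these $K-S$ users, say $k_1$, has $R_{k_1}\le r$.

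Let $k$ be any user with $i_k=i_{k_1}$ and $R_k>r$. At the last service of $k_1$, the queue of $k$ is no longer than that of $k_1$, since otherwise $k$ would be listed with a larger weighted rate. By (14), $f_k\le m'+2\delta$, and so $U_k\ge z_k-2\delta$. Counting the slots on this beam and using (15), we get
$$\tau\ge\sum_{k:\,i_k=i_{k_1},\,R_k>r}\frac{z_k-2\delta}{R_k}\ge(\kappa/M-\varepsilon)Z-O(\varepsilon\tau).$$
Thus $\Delta>\delta$ implies $Z\le Z^*+c_2\varepsilon\tau$ for a constant $c_2$. There are now two cases.

- *Case $Z\le Z^*+c_2\varepsilon\tau$.* By (18),
$$\Phi(Q)-\Phi(f)\le\max\{|V|+\Delta Z/u,\ Z-\beta Z^*\}.$$
Here $\Delta Z/u\le Z^2/(Ku)=o(\tau)$, so (16) and (19) give (17).

- *Case $Z>Z^*+c_2\varepsilon\tau$.* Then $\Delta\le\delta\le\varepsilon\tau/K$. By (16), (18) and (19),
$$G(f)\ge(1-\sigma-2\varepsilon)Z^*-rM\tau-\varepsilon\tau=\beta Z^*-O(\varepsilon\tau).$$
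Hence $\Phi(Q)-\Phi(f)\le K\Delta+O(\varepsilon\tau)=O(\varepsilon\tau)$, which also gives (17).

On $\mathcal G^c$, we have $\Phi(Q)-\Phi(f)\le K\tau\max_kR_k$. By the Cauchy–Schwarz inequality, this contributes $o(\tau)$ to the mean. Finally, $\Phi(Q')\ge\Phi(f)+K\min_kA_k$, and $K\min_kA_k\ge|A|-\varepsilon\tau$ on $\mathcal G$. Uniformly in $Q$,
$$\mathbb E[\Phi(Q')-\Phi(Q)\mid Q]\ge\big(\lambda-Mh(\beta)-O(\varepsilon)-o(1)\big)\tau .$$
This is positive for small $\varepsilon$ and large $K$. Since $\Phi(Q)\le K\min Q+\beta Z^*$, part (a) follows.

### 3) Proof of part (b)

Choose $\beta\in(0,\alpha')$ and $\bar h$ with $\lambda/M<\bar h<h(\beta)$. Put
$$r=r_\beta,\qquad\theta=\min\{1/2,\ \mathbb ER/(2\lambda)\},\qquad\Lambda=2\bar h/(\theta r).$$
For each $i$, use the functions $1_{\{R>r,\text{ beam }i\}}$ and $\psi^i=(1-\bar h/R)1_{\{R>r,\text{ beam }i\}}$. The first has mean $(1-\beta)/M>1-\alpha$, and the second has positive mean. Take $\varepsilon$ so small that
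$$\varepsilon<\mathbb E\psi^i,\qquad\varepsilon<(1-\beta)/M-(1-\alpha),\qquad\lambda':=M(\bar h-\varepsilon)(1-\varepsilon)>\lambda.$$
On $\mathcal G$, for large $K$, every beam has more than $K-S$ users of rate above $r$. At least one of them is listed in every slot.

Let $\mathcal L(Q)$ be $\frac12\sum_kQ_k^2$ plus $\Lambda/2$ times the sum of the squares of the $j$ largest queues. Define
$$q=Q_j,\quad X_k=\min\{U_k,(Q_k-q)^+\},\quad V_k=U_k-X_k=\big(\min\{Q_k,q\}-f_k\big)^+ .$$
With $a=\max_kA_k$, we have $Q_k'\le Q_k-X_k+a$. The $j$ largest of these upper bounds are those with $k\le j$. Expanding the squares gives
$$\frac{\mathbb E[\mathcal L(Q')-\mathcal L(Q)\mid Q]}{Q_1}\le\lambda\tau\frac q{Q_1}+\Big(\frac{\lambda\tau j}K+\Lambda j\,\mathbb Ea\Big)-\mathbb E\Xi+O(1/Q_1),\tag{20}$$
where $\Xi=\sum_k(Q_k/Q_1)(U_k+\Lambda X_k)\ge0$. On $\mathcal G$ we have $a\le|A|/K+\delta$, and $\Pr(\mathcal G^c)=O(K^{-4})$. Hence $\mathbb Ea=O(\tau/K)$, and the bracket in (20) is $o(\tau)$ as $K\to\infty$.

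Now fix a large $K$, for which $j\le S<K$, $C(j)\ge\lambda'$ and $\Pr(\mathcal G)\ge1-\varepsilon$. Take any sequence of states with $Q_1\to\infty$. After passing to a subsequence, $q/Q_1\to w$, and $q-Q_{S+1}$ either diverges or stays bounded. For a fixed realization of the rates and arrivals, each queue changes by $O(1)$ during the block. We bound $\liminf\Xi$ for each realization and then apply Fatou's lemma.

*Case 1: $w<\theta$.* Far enough along the sequence, user 1 is listed throughout the block. The max-weight rule gives $\liminf\Xi\ge\tau R_1$. Hence $\liminf\mathbb E\Xi\ge2\lambda\theta\tau\ge\lambda\tau(w+\theta)$.

*Case 2: $w\ge\theta$ and $q-Q_{S+1}\to\infty$.* Users $1,\dots,j$ are eventually listed throughout the block. Hence $\liminf\mathbb E\Xi\ge\tau wC(j)\ge\tau w\lambda'$.

*Case 3: $w\ge\theta$ and $q-Q_{S+1}$ is bounded.* Fix a realization in $\mathcal G$ with distinct rates. Every listed user has queue at least $Q_S-|U|=q-O(1)$, and every beam has a listed user of rate above $r$. Far enough along the sequence, each served user therefore has $R_k\ge\theta r/2$. Also, no service is wasted, so
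$$\sum_{k:\,i_k=i}U_k/R_k=\tau\qquad\text{for each }i.\tag{21}$$

If $V_k>0$, then $Q_k\le q+O(1)$. Every listed queue is then at least $1-o(1)$ times the queue of $k$. Since the rates are distinct, $k$ is eventually served only when it has the highest rate among the listed users on its beam. Users on that beam with higher rates are then unlisted, so (14) gives
$$V_k>0\ \Longrightarrow\ R_k>r,\ \text{ and }\ f_{k'}\le f_k+\delta\ \text{ whenever }i_{k'}=i_k,\ R_{k'}>R_k.\tag{22}$$

We claim that, for each beam $i$,
$$\sum_{k:\,i_k=i}V_k\,(1-\bar h/R_k)\ge-\varepsilon\tau.\tag{23}$$
This is immediate if no user on the beam has both $V_k>0$ and $R_k<\bar h$. Otherwise, let $y$ be the smallest $f_k$ among such users, and set $z_k=(\min\{Q_k,q\}-y)^+$ for all $k$. By (22), the users on beam $i$ satisfy:

- $V_k\le z_k1_{\{R_k>r\}}$ if $R_k<\bar h$;
- $R_k>r$ and $V_k\ge z_k-\delta$ if $R_k\ge\bar h$.

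The left side of (23) is thus at least $\sum_kz_k\psi_k^i-K\delta$. The sequence $z$ is nonincreasing with $z_1=z_j$, so the last sum is nonnegative by (15). This proves (23).

By (21), (23) and the bound $R_k\ge\theta r/2$ for served users,
$$M\bar h\tau=\sum_k\frac{\bar h\,(V_k+X_k)}{R_k}\le|V|+M\varepsilon\tau+\Lambda|X| .$$
Each served user has $Q_k/Q_1\ge w-o(1)$. Hence $\liminf\Xi\ge wM(\bar h-\varepsilon)\tau$ almost surely on $\mathcal G$, and $\liminf\mathbb E\Xi\ge\tau w\lambda'$.

In all three cases, $\liminf\mathbb E\Xi$ exceeds $\lambda\tau w$ by at least $\tau\theta\min\{\lambda,\lambda'-\lambda\}$. For large $K$ this margin exceeds the bracket in (20). The limit superior of (20) as $Q_1\to\infty$ is then negative. Therefore
$$\mathbb E[\mathcal L(Q')-\mathcal L(Q)\mid Q]\le c_3-c_4|Q|$$
for some constants $c_3,c_4>0$. Summing over blocks proves stability. ∎
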